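\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Multipath Channels of Bounded Capacity\\ with Predictable Path Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete-time, non-coherent, multipath fading channels are studied without the assumption of regular fading. Each Gaussian path gain may have one spectral gap, which makes it perfectly predictable. The gaps must be uniformly narrower than a quarter of the band, and the log-spectra must have bounded integrals off the gaps. It is shown that capacity is bounded in the signal-to-noise ratio if the ratios of successive path variances stay away from zero, and if a straight line in the delay-Doppler plane can pass near only boundedly many consecutive gaps. The theorem contains the result of Koch and Lapidoth for regular gains, Gaussian or not. For geometric variances and Doppler shifts of one spectrum, it covers almost every sequence of shifts, and for periodic shifts its condition is sharp except in a tangential case.
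\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper is concerned with the role of predictability in non-coherent multipath fading at high signal-to-noise ratio (SNR). For a single path this role is well understood. If the fading is \emph{regular}, so that its past does not determine its present, then capacity grows like $\log\log\SNR$ \cite{LM03}. If the fading is Gaussian and its spectral density vanishes on a set of measure $\gamma>0$, then a pre-log of $\gamma$ is attained, even under a peak-power constraint \cite{L05}. See \cite{DMB12} for a discussion of this sensitivity and for lower bounds on the capacity of underspread channels.

With infinitely many paths, capacity may stop growing altogether. Koch and Lapidoth \cite{KL08} proved that it is bounded in the SNR if the path variances $\{\alpha_\ell\}$ satisfy $\varliminf \alpha_{\ell+1}/\alpha_\ell>0$. In \cite{KL10} they gave a simpler bound and showed that superexponential decay leads to unbounded capacity; see \cite{KLS09} for related results on channels that heat up. Both \cite{KL08} and \cite{KL10} require every path to be regular. Their converse reveals the past path gains to the receiver, and it gives no finite bound on $\sup_{\SNR}C(\SNR)$ once these determine the present ones.

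Here we show that capacity can be bounded even though \emph{no} path is regular. We allow a narrow gap in the spectrum of every Gaussian path gain, so that each path alone could support a positive pre-log. What matters then is the position of the gaps. If they lie along a straight line in the delay-Doppler plane, then a chirp moves them to a common frequency. If they are staggered in the sense defined below, then no input can exploit them, and capacity remains bounded. The precise statement requires some notation.

\subsection{Channel Model}
We use the channel of \cite{KL08}. The inputs $x_1,x_2,\ldots\in\mathbb{C}$ produce the outputs
\begin{equation}
Y_k=\sum_{\ell=0}^{k-1}H_k^{(\ell)}x_{k-\ell}+Z_k,\qquad k=1,2,\ldots
\end{equation}
The noise $\{Z_k\}$ is independent and identically distributed (IID) Gaussian of variance $\sigma^2$. Throughout, ``Gaussian'' means zero-mean, circularly-symmetric, complex Gaussian. The path gains $\{H_k^{(\ell)}\}_k$, $\ell\ge0$, are zero-mean stationary processes, independent of one another, of the noise, and of the input. Both terminals know their laws but not their realizations. Their variances $\alpha_\ell$ are bounded in $\ell$, and we write $\mathcal{L}\triangleq\{\ell:\alpha_\ell>0\}$.

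Let $\T\triangleq\mathbb{R}/\mathbb{Z}$. For $\ell\in\mathcal{L}$ there is a probability measure $F_\ell$ with
\begin{equation*}
\E\big[H_{k+m}^{(\ell)}\overline{H_k^{(\ell)}}\big]=\alpha_\ell\int_\T e^{2\pi\ii m\lambda}\dd F_\ell(\lambda),
\end{equation*}
and $f_\ell$ denotes the density of its absolutely continuous part. Given $x\in\mathbb{C}^n$, we set $x_k=0$ for $k\notin\{1,\ldots,n\}$ and define
\begin{equation}
K(x)\triangleq\sigma^2 I+\sum_{\ell\in\mathcal{L}}\alpha_\ell\int_\T f_\ell(\lambda)\,v_{\ell,\lambda}v_{\ell,\lambda}^\dagger\dd\lambda,
\qquad v_{\ell,\lambda}\triangleq\big(e^{2\pi\ii k\lambda}x_{k-\ell}\big)_{k=1}^n .
\end{equation}
We assume that, for some $\kappa<\infty$ and for all $n$ and $x$,
\begin{equation}
h\big(Y_1^n\,\big|\,X_1^n=x\big)\ge\log\det\big(\pi eK(x)\big)-\kappa n, \label{eq:E}
\end{equation}
where $Y_1^n=(Y_1,\ldots,Y_n)$ and logarithms are natural.

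Gaussian path gains satisfy \eqref{eq:E} with $\kappa=0$, whatever their spectra, because the conditional covariance matrix of $Y_1^n$ is at least $K(x)$. Condition \eqref{eq:E} also holds for gains of any law whose differential entropy rates $h_\ell$ obey\footnote{In \cite{KL08,KL10} the hypothesis is written as $\inf_{\ell\in\mathcal{L}}h_\ell>-\infty$. This implies \eqref{eq:regular}, which is what the proofs there use.}
\begin{equation}
\inf_{\ell\in\mathcal{L}}(h_\ell-\log\alpha_\ell)>-\infty. \label{eq:regular}
\end{equation}
Indeed, by \cite[Eq.~(46)]{KL10} and the chain rule, the left-hand side of \eqref{eq:E} is at least
\begin{equation*}
\sum_{k=1}^n\log\Big(\sigma^2+\sum_\ell\alpha_\ell|x_{k-\ell}|^2\Big)+n\inf_{\ell\in\mathcal{L}}(h_\ell-\log\alpha_\ell),
\end{equation*}
and by Hadamard's inequality the sum over $k$ is at least $\log\det K(x)$.

\subsection{Channel Capacity}
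As in \cite{KL08}, capacity means
\begin{equation}
C(\SNR)\triangleq\varliminf_{n\to\infty}\frac1n\sup I(X_1^n;Y_1^n),\qquad \SNR\triangleq\frac{P}{\sigma^2}, \label{eq:C}
\end{equation}
with the supremum taken over the input laws that satisfy $\frac1n\sum_{k=1}^n\E|X_k|^2\le P$. This quantity upper bounds all achievable rates; we do not claim a coding theorem. By scaling we may, and do, take $\sigma^2=1$.

\subsection{Main Result}
To each path we assign a closed arc $J_\ell\subset\T$, possibly empty, which we call its \emph{gap}. Nothing is assumed about $f_\ell$ on $J_\ell$. We require
\begin{equation}
\gamma\triangleq\sup_\ell|J_\ell|<\frac14
\qquad\text{and}\qquad
\eta\triangleq\sup_{\ell\in\mathcal{L}}\int_{\T\setminus J_\ell}\log^+\frac1{f_\ell(\lambda)}\dd\lambda<\infty, \label{eq:gaps}
\end{equation}
where $|J_\ell|$ is the length of $J_\ell$ and $\log^+\triangleq\max\{\log,0\}$.

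A \emph{line} is a map $\ell\mapsto a+\nu\ell$ with $a,\nu\in\T$. It \emph{meets} $J_\ell$ if $a+\nu\ell\in J_\ell$. It \emph{passes within $\delta$} of $J_\ell$ if some point of $J_\ell$ is at distance at most $\delta$ from $a+\nu\ell$; for an empty gap this never happens. Let $r_\ell(\delta)$ be the smallest integer $r\ge2$ such that no line passes within $\delta$ of all of $J_\ell,\ldots,J_{\ell+r}$, with $r_\ell(\delta)=\infty$ if there is no such integer.

\begin{theorem}
\label{thm:main}
Let the channel satisfy \eqref{eq:E} and \eqref{eq:gaps}, and let $\delta>0$.

(i) If $\varliminf_{\ell\to\infty}\alpha_{\ell+1}/\alpha_\ell>0$, with $0/0\triangleq0$ and $a/0\triangleq\infty$ for $a>0$, then
\begin{equation}
\Big(\sup_\ell r_\ell(\delta)<\infty\Big)\;\Longrightarrow\;\Big(\sup_{\SNR>0}C(\SNR)<\infty\Big).
\end{equation}

(ii) If $\alpha_\ell=\rho^\ell$ for some $0<\rho<1$, then
\begin{equation}
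\bigg(\sup_{L\ge1}\frac1L\sum_{\ell=0}^{L-1}r_\ell(\delta)^4<\infty\bigg)\;\Longrightarrow\;\Big(\sup_{\SNR>0}C(\SNR)<\infty\Big). \label{eq:partii}
\end{equation}
\end{theorem}

The theorem of \cite{KL08} follows from Part (i) by taking all gaps empty, so that $r_\ell(\delta)=2$. To verify \eqref{eq:gaps}, note that the Gaussian entropy bound and Szeg\H{o}'s theorem \cite{GS58} give $\int\log f_\ell\ge h_\ell-\log(\pi e\alpha_\ell)$. Since $\int\log^+f_\ell\le1$, condition \eqref{eq:regular} implies $\eta<\infty$.

For an example with no regular path, take Gaussian gains with $\alpha_\ell=\rho^\ell$ whose spectra vanish on a gap of length $0<\gamma<1/4$ and are flat elsewhere. Center the gaps of the even paths at $0$ and those of the odd paths at $\theta\in[0,1/4]$. Then capacity is bounded if $\theta>\gamma$ and unbounded if $\theta<\gamma$. If instead the centers are drawn independently and uniformly, then capacity is almost surely bounded.

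Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, also for the limsup version of \eqref{eq:C}. Section~\ref{sec:unbounded} treats aligned gaps, and Section~\ref{sec:shifts} derives a corollary that contains the above examples.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}
We bound $h(Y_1^n)$ from above as in \cite{KL08,KL10}. The new part is a matching lower bound on $\det K(x)$ that holds for every input $x$.

Choose $\ell_0\ge0$ and $0<\rho<1$ so that $\alpha_{\ell_0}>0$ and $\alpha_{\ell+1}\ge\rho\alpha_\ell$ for $\ell\ge\ell_0$. In Part (ii) take $\ell_0=0$ and the given $\rho$. We abbreviate $r_\ell=r_\ell(\delta)$. The constants $c_1,c_2,\ldots$ do not depend on $n$, on the input, or on $P$. For $k\ge0$ define
\begin{equation}
T_k\triangleq1+\sum_{\ell\ge\ell_0}\alpha_\ell|x_{k-\ell}|^2 .
\end{equation}
Then $T_0=1$ and, for any admissible random input,
\begin{equation}
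T_{k+1}\ge\rho T_k,\qquad 0\le\E\log T_k\le\log\Big(1+nP\sup_\ell\alpha_\ell\Big). \label{eq:T}
\end{equation}
Terms written $o(n)$ may depend on $P$ but not on the input law.

\subsection{The Output Entropy}
For $y'\neq0$, the function $y\mapsto|y'|/\big(\pi^2|y|(|y'|^2+|y|^2)\big)$ is a probability density on $\mathbb{C}$; it is the Cauchy-type density of \cite{KL08}. Use it as the transition density of a Markov chain started at $Y_0\triangleq1$, and let $S_k\triangleq1+\sum_{\ell\ge0}\alpha_\ell|X_{k-\ell}|^2$. Then
\begin{align}
h(Y_1^n)&\le2n\log\pi+\E\log|Y_n|+\sum_{k=1}^n\E\log\big(|Y_{k-1}|^2+|Y_k|^2\big)\nonumber\\
&\le2n\log\pi+\sum_{k=1}^n\E\log(S_{k-1}+S_k)+o(n)\nonumber\\
&\le\sum_{k=1}^n\E\log T_{k-1}+c_1n+o(n). \label{eq:upper}
\end{align}
Here the first step is the nonnegativity of relative entropy, and the second is Jensen's inequality given $X_1^n$. For the third, note that $\alpha_\ell/\alpha_{\ell+\ell_0}$ is bounded over $\ell\ge0$, so $S_{k-1}+S_k$ is at most a constant times $T_{k+\ell_0}$. By \eqref{eq:T}, shifting the summation index costs $o(n)$.

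\subsection{Flattening the Spectra}
We next replace each spectrum by one that is constant off a slightly wider gap.

\begin{lemma}
\label{lem:flat}
Let $s_\ell\ge0$, $0\le\ell<n$, be integrable on $\T$, let $0<b<1/2$, and put
\begin{equation*}
\tilde s_\ell(\lambda)\triangleq\exp\Big(\frac1{2b}\int_{-b}^b\log s_\ell(\lambda+t)\dd t\Big).
\end{equation*}
Then $\det\big(I+\sum_\ell\int s_\ell(\lambda)v_{\ell,\lambda}v_{\ell,\lambda}^\dagger\dd\lambda\big)$ does not increase when every $s_\ell$ is replaced by $\tilde s_\ell$.
\end{lemma}
\begin{IEEEproof}
Expanding in principal minors and using the Cauchy--Binet formula, we write the determinant as
\begin{equation*}
\sum_{m=0}^n\frac1{m!}\sum_{\ell_1,\ldots,\ell_m}\int_{\T^m}\det\big[v_{\ell_i,\lambda_i}^\dagger v_{\ell_j,\lambda_j}\big]_{i,j=1}^m\prod_{i=1}^m s_{\ell_i}(\lambda_i)\dd\lambda_1\cdots\dd\lambda_m .
\end{equation*}
The Gram determinant is nonnegative. It is unchanged when the same $t$ is added to all $\lambda_i$, because this multiplies all the vectors by one unitary matrix. The product may thus be replaced by the average of $\prod_is_{\ell_i}(\lambda_i+t)$ over $|t|\le b$. By Jensen's inequality this average is at least $\prod_i\tilde s_{\ell_i}(\lambda_i)$.
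\end{IEEEproof}

Fix $0<b<\delta$ with $\gamma+2b<1/4$. Let $J'_\ell$ be $J_\ell$ extended by $b$ at both ends; empty gaps stay empty. For $s_\ell=\alpha_\ell f_\ell$, \eqref{eq:gaps} gives $\tilde s_\ell\ge\alpha_\ell e^{-\eta/(2b)}$ off $J'_\ell$. Hence
\begin{equation}
\log\det K(x)\ge\log\det K'-\frac{n\eta}{2b},\qquad
K'\triangleq I+\sum_{\ell\ge\ell_0}\alpha_\ell\int_{\T\setminus J'_\ell}v_{\ell,\lambda}v_{\ell,\lambda}^\dagger\dd\lambda. \label{eq:Kprime}
\end{equation}
For $w\in\mathbb{C}^n$, extended by zero, define
\begin{equation}
g_\ell(k)\triangleq\overline{w_k}\,x_{k-\ell},\qquad N_\ell\triangleq\|g_\ell\|_2,\qquad
\eps_\ell^2\triangleq\int_{\T\setminus J'_\ell}|\hat g_\ell(\lambda)|^2\dd\lambda, \label{eq:g}
\end{equation}
where $\hat g(\lambda)\triangleq\sum_kg(k)e^{2\pi\ii k\lambda}$. Since $w^\dagger v_{\ell,\lambda}=\hat g_\ell(\lambda)$,
\begin{equation}
w^\dagger K'w=\|w\|^2+\sum_{\ell\ge\ell_0}\alpha_\ell\eps_\ell^2 . \label{eq:form}
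\end{equation}

\subsection{An Inequality for Staggered Gaps}
The form \eqref{eq:form} is small when the spectrum of each $g_\ell$ is concentrated in its gap. But the $g_\ell$ are the diagonals of a rank-one matrix, so
\begin{equation}
g_\ell(k)\,g_\ell(k+1)=g_{\ell-1}(k)\,g_{\ell+1}(k+1). \label{eq:rankone}
\end{equation}
The next lemma shows that this prevents concentration in staggered gaps. Its idea is related to Titchmarsh's theorem that the endpoints of supports add under convolution \cite{T26}, but we need a quantitative statement and prove it directly.

\begin{lemma}
\label{lem:stagger}
For $0<\gamma'<1/4$ and $\delta'>0$ there is a $c=c(\gamma',\delta')>0$ with the following property. Let $r\ge2$, and let $J'_0,\ldots,J'_r$ be closed arcs, possibly empty, of length at most $\gamma'$, such that no line passes within $\delta'$ of all of them. Then for all finitely supported sequences $w,x$ on $\mathbb{Z}$ and all $u\ge0$, the quantities \eqref{eq:g} satisfy
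\begin{equation}
N_1^2\le e^{-u}\sum_{j=0}^rN_j^2+e^{cr^3(u+r)}\sum_{j=0}^r\eps_j^2 . \label{eq:stagger}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Suppose that \eqref{eq:stagger} fails. Then $N_1>0$, and we may normalize $\sum_jN_j^2=1$. With $\eps^2\triangleq\sum_j\eps_j^2$ we get
\begin{equation}
\eps^2<e^{-cr^3(u+r)},\qquad N_1^2-\eps_1^2>e^{-u}. \label{eq:contra}
\end{equation}
For large $c$ we shall construct a line that passes within $\delta'$ of all the arcs.

\emph{Step 1: Tilting.}
Choose successively real representatives $\theta_j$ of the midpoints of the arcs (of any point, if the arc is empty) such that
\begin{equation*}
|\theta_0|,|\theta_1|\le\tfrac12,\qquad|\theta_{j-1}-2\theta_j+\theta_{j+1}|\le\tfrac12 .
\end{equation*}
Let $I_j\subset\mathbb{R}$ be the interval centered at $\theta_j$ that represents $J'_j$. Since $|\theta_j|\le\frac12+j+\frac{j^2}4$, we have $I_j\subset[-r^2,r^2]$. For $t\in\mathbb{R}$ define
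\begin{equation*}
p_j^t(k)\triangleq\int_{I_j}e^{t\lambda}\hat g_j(\lambda)e^{-2\pi\ii k\lambda}\dd\lambda,\qquad
A_j(t)\triangleq\|p_j^t\|_2=\Big(\int_{I_j}e^{2t\lambda}|\hat g_j(\lambda)|^2\dd\lambda\Big)^{1/2}.
\end{equation*}
Thus $\|g_j-p_j^0\|_2=\eps_j$ and $A_j(0)^2=N_j^2-\eps_j^2\le1$.

Fix $1\le j\le r-1$ and let
\begin{equation*}
\Delta^t(k)\triangleq p_j^t(k)\,p_j^t(k+1)-p_{j-1}^t(k)\,p_{j+1}^t(k+1).
\end{equation*}
Replacing the four factors in \eqref{eq:rankone} one at a time, and using the Cauchy--Schwarz inequality, gives $\|\Delta^0\|_1\le4\eps$. Moreover,
\begin{equation*}
\Delta^t(k)=\int_{\mathbb{R}}e^{t\lambda}\phi(\lambda)e^{-2\pi\ii k\lambda}\dd\lambda,
\end{equation*}
where $\phi$ is a difference of two convolutions on $\mathbb{R}$ and does not depend on $t$. It is supported on $(I_j+I_j)\cup(I_{j-1}+I_{j+1})$. This set lies within distance $\frac14+\gamma'<\frac12$ of $\zeta\triangleq(\theta_{j-1}+2\theta_j+\theta_{j+1})/2$, and $|\zeta|\le2r^2$.

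Fix a smooth $\chi$ that is supported in $(-\frac12,\frac12)$ and equals $1$ on $[-\frac14-\gamma',\frac14+\gamma']$. Then $\Delta^t$ is the convolution of $\Delta^0$ with the Fourier coefficients of $\chi(\lambda-\zeta)e^{t\lambda}$ on $[\zeta-\frac12,\zeta+\frac12]$. Two integrations by parts bound the $\ell^1$-norm of these coefficients by
\begin{equation*}
c'(1+|t|)^2e^{(2r^2+1/2)|t|}\le c'e^{3r^2|t|},
\end{equation*}
where $c'$ depends only on $\gamma'$. Hence $\|\Delta^t\|_1\le4c'e^{3r^2|t|}\eps$. On the other hand, by Parseval's identity,
\begin{equation*}
\sum_k|p_j^t(k)\,p_j^t(k+1)|\ge\Big|\int_{I_j}e^{2t\lambda}|\hat g_j(\lambda)|^2e^{2\pi\ii\lambda}\dd\lambda\Big|\ge\cos(\pi\gamma')A_j(t)^2\ge\tfrac12A_j(t)^2 .
\end{equation*}
Applying the Cauchy--Schwarz inequality to the other product in $\Delta^t$, we obtain
\begin{equation}
A_j(t)^2\le2A_{j-1}(t)A_{j+1}(t)+8c'e^{3r^2|t|}\eps . \label{eq:almost}
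\end{equation}

Put $\mu\triangleq e^{-r(u+r)}$ and $t_0\triangleq2r(u+r)/\delta'$. By \eqref{eq:contra}, we can choose $c$, depending only on $\gamma'$ and $\delta'$, so that $24c'\eps\le\mu^2e^{-5r^2t_0}$. If $A_j(0)\ge\mu$ and $|t|\le t_0$, then $A_j(t)\ge\mu e^{-r^2t_0}$, so the last term of \eqref{eq:almost} is at most $A_j(t)^2/3$. Consequently, for $1\le j\le r-1$,
\begin{equation}
A_j(0)\ge\mu\quad\Longrightarrow\quad A_j(t)^2\le3A_{j-1}(t)A_{j+1}(t)\quad\text{for }|t|\le t_0. \label{eq:convex}
\end{equation}

\emph{Step 2: Every $A_j(0)$ is at least $\mu$.}
By \eqref{eq:contra}, $A_1(0)\ge e^{-u/2}\ge\mu$. Thus \eqref{eq:convex} with $j=1$ gives $A_0(0)\ge e^{-u}/3\ge\mu$. For $1\le j\le r$ we have
\begin{equation*}
\frac{A_j(0)}{A_{j-1}(0)}\ge e^{-u/2}\,3^{-(j-1)},\qquad A_j(0)\ge e^{-ju/2}\,3^{-j(j-1)/2}\ge\mu .
\end{equation*}
This holds for $j=1$ because $A_0(0)\le1$, and \eqref{eq:convex} carries it from $j$ to $j+1$. In particular, none of the arcs is empty.

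\emph{Step 3: The line.}
For $0\le j\le r$ define
\begin{equation*}
\lambda_j^+\triangleq\frac1{t_0}\Big(\log\frac{A_j(t_0)}\mu+j^2\Big),\qquad
\lambda_j^-\triangleq-\frac1{t_0}\Big(\log\frac{A_j(-t_0)}\mu+j^2\Big).
\end{equation*}
By \eqref{eq:convex}, and because $2>\log3$, the sequence $\lambda_j^+$ is convex and $\lambda_j^-$ is concave. The Cauchy--Schwarz inequality gives $A_j(t_0)A_j(-t_0)\ge A_j(0)^2\ge\mu^2$, so $\lambda_j^-\le\lambda_j^+$. The piecewise linear interpolants of the two sequences can therefore be separated by an affine function: $\lambda_j^-\le a+\nu j\le\lambda_j^+$ for some real $a$ and $\nu$.

Finally, $A_j(t_0)\le e^{t_0\max I_j}$, $A_j(-t_0)\le e^{-t_0\min I_j}$, and $\log(1/\mu)+r^2\le\delta't_0$. Hence
\begin{equation*}
\min I_j-\delta'\le a+\nu j\le\max I_j+\delta',\qquad 0\le j\le r .
\end{equation*}
Reduced modulo $1$, this line contradicts the hypothesis.
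\end{IEEEproof}

\subsection{The Determinant}
No line passes within $\delta-b$ of all of $J'_\ell,\ldots,J'_{\ell+r_\ell}$. For $\ell\ge\ell_0$ we apply Lemma~\ref{lem:stagger} to these arcs and to the input delayed by $\ell$, with $u+r_\ell\log(2/\rho)$ in place of $u$. Since $\alpha_\ell\le(2/\rho)^{r_\ell}2^{-j}\alpha_{\ell+j}$ for $0\le j\le r_\ell$, this gives
\begin{equation}
\alpha_\ell N_{\ell+1}^2\le\sum_{j\ge0}2^{-j}\alpha_{\ell+j}\Big(e^{-u}N_{\ell+j}^2+e^{c_2r_\ell^4(1+u)}\eps_{\ell+j}^2\Big),\qquad u\ge0. \label{eq:weighted}
\end{equation}

Let $r_*\triangleq\sup_\ell r_\ell$ in Part (i) and $r_*\triangleq r_0$ in Part (ii). We attach two numbers to each time $k=1,\ldots,n$. The first measures the growth of the received power:
\begin{equation*}
m_k\triangleq\log\frac{T_k}{\rho T_{k-1}}\ge0 .
\end{equation*}
The second, $R_k$, is the smallest integer $R\ge r_*$ for which
\begin{equation}
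1+\sum_{\ell\ge\ell_0:\;r_\ell\le R}\alpha_\ell|x_{k-1-\ell}|^2\ge\frac12T_{k-1}. \label{eq:Rk}
\end{equation}

Fix $m\ge0$ and $R\ge r_*$, and let $w$ be supported on times at which $m_k\le m$ and $R_k\le R$. Put
\begin{equation*}
Q\triangleq\sum_k|w_k|^2T_{k-1}=\|w\|^2+\sum_{\ell\ge\ell_0}\alpha_\ell N_{\ell+1}^2 .
\end{equation*}
We sum \eqref{eq:weighted} over all $\ell\ge\ell_0$ with $r_\ell\le R$, in two groups.

If $r_\ell\le r_*$, we take $u=m+\log16$. Because $\sum_{\ell\ge\ell_0}\alpha_\ell N_\ell^2\le\sum_k|w_k|^2T_k\le e^mQ$, the terms with $e^{-u}$ in this group total at most $Q/8$.

If $r_\ell>r_*$, we take $u=\log16$. This occurs only in Part (ii) and only for $\ell\ge1$. There $\sum_{\ell\ge1}\alpha_\ell N_\ell^2\le Q$, so the terms with $e^{-u}$ again total at most $Q/8$.

Using \eqref{eq:Rk} for the first step, we obtain
\begin{equation*}
\frac Q2\le\|w\|^2+\sum_{\ell\ge\ell_0:\;r_\ell\le R}\alpha_\ell N_{\ell+1}^2
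\le\|w\|^2+\frac Q4+e^{c_3(R^4+m)}\sum_{\ell\ge\ell_0}\alpha_\ell\eps_\ell^2 ,
\end{equation*}
and hence, by \eqref{eq:form},
\begin{equation}
w^\dagger K'w\ge\frac14e^{-c_3(R^4+m)}\sum_k|w_k|^2T_{k-1}. \label{eq:restricted}
\end{equation}

Now reorder the times so that $\psi_k\triangleq R_k^4+m_k$ is nondecreasing, and write $\det K'$ as the product of the Cholesky pivots in this order. The pivot of time $k$ is the minimum of $w^\dagger K'w$ over the vectors $w$ that have $w_k=1$ and vanish at all times placed after $k$. To such $w$, \eqref{eq:restricted} applies with $R^4=m=\psi_k$. Since $\psi_k\ge1$, the pivot is at least $e^{-c_4\psi_k}T_{k-1}$. Therefore
\begin{equation}
\log\det K'\ge\sum_{k=1}^n\log T_{k-1}-c_4\sum_{k=1}^n\big(R_k^4+m_k\big). \label{eq:det}
\end{equation}

It remains to bound the last sum. The $m_k$ telescope:
\begin{equation}
\sum_{k=1}^nm_k=n\log\frac1\rho+\log T_n . \label{eq:msum}
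\end{equation}
In Part (i) we have $R_k=r_*$ for all $k$. In Part (ii), if $R_k>r_*$, then by minimality the paths with $r_\ell\ge R_k$ contribute more than half of $T_{k-1}$. Denoting the supremum over $L$ in \eqref{eq:partii} by $\bar r$, we get
\begin{align}
\sum_{k=1}^nR_k^4&\le nr_*^4+2\sum_{i=1}^{n-1}|x_i|^2\sum_{\ell=0}^{n-1-i}r_\ell^4\,\frac{\rho^\ell}{T_{i+\ell}}\nonumber\\
&\le nr_*^4+2\bar r\sum_{i=1}^{n-1}|x_i|^2\sum_{\ell=0}^{n-1-i}\frac{\rho^\ell}{T_{i+\ell}}
\;\le\;n\big(r_*^4+2\bar r\big). \label{eq:Rsum}
\end{align}
The second step is a summation by parts, which applies because $\rho^\ell/T_{i+\ell}$ is nonincreasing in $\ell$ by \eqref{eq:T}. The third holds because the double sum equals $\sum_{k=1}^{n-1}(T_k-1)/T_k$.

Combining \eqref{eq:E}, \eqref{eq:Kprime}, and \eqref{eq:det}--\eqref{eq:Rsum}, and averaging over the input with the help of \eqref{eq:T}, yields
\begin{equation*}
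h(Y_1^n|X_1^n)\ge\sum_{k=1}^n\E\log T_{k-1}-c_5n-o(n).
\end{equation*}
Subtracting this from \eqref{eq:upper} gives $\frac1nI(X_1^n;Y_1^n)\le c_1+c_5+o(1)$. As $c_1+c_5$ does not depend on $P$, Theorem~\ref{thm:main} follows.

\section{Aligned Gaps and Unbounded Capacity}
\label{sec:unbounded}
Theorem~\ref{thm:main} would be false without a condition on the positions of the gaps. The next theorem shows this.

\begin{theorem}
\label{thm:aligned}
Let the path gains be Gaussian with absolutely continuous spectra, and let $\alpha_\ell=O(\rho^\ell)$ for some $\rho<1$. Suppose that there are a line $a+\nu\ell$ and a $0<\delta<1$ such that $f_\ell$ vanishes on $(a+\nu\ell,\,a+\nu\ell+\delta)$ for every $\ell\in\mathcal{L}$. Suppose further that, for some $\ell_1\in\mathcal{L}$, $\log f_{\ell_1}$ is integrable on an interval with right endpoint $a+\nu\ell_1$. Then
\begin{equation}
\varliminf_{\SNR\to\infty}\frac{C(\SNR)}{\sqrt{\log\SNR}}>0 .
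\end{equation}
\end{theorem}
\begin{IEEEproof}
Sending $e^{\ii\pi\nu k^2}x_k$ and multiplying $Y_k$ by $e^{-\ii\pi\nu k^2-2\pi\ii ak}$ shifts the spectrum of path $\ell$ by $-(a+\nu\ell)$. We may thus assume that $a=\nu=0$, so that all spectra are supported on $[\delta-1,0]$.

Let $d$ be large, let $s=\beta d^2$ with a constant $\beta$ to be chosen, and let $P=e^{d+\delta s}$. With $\omega=e^{2\pi\ii/n}$, $M=\lfloor\delta n\rfloor$, and IID unit-variance Gaussians $U_0,\ldots,U_{M-1}$, we transmit
\begin{equation*}
X_k=\sqrt{P/n}\,\sum_{p=0}^{M-1}e^{-sp/(2n)}U_p\,\omega^{pk},\qquad k=1,\ldots,n.
\end{equation*}
Then $\E|X_k|^2\le P$. We let $n\to\infty$ with $d$ fixed.

\emph{Step 1: A cyclic channel.}
Let $B_q=(-\frac{q+1}n,-\frac qn]$, and let $\xi_{\ell,q}$, $0\le\ell,q<n$, be independent Gaussians of variance $\alpha_\ell F_\ell(B_q)$. Put $\tilde H_k^{(\ell)}=\sum_q\xi_{\ell,q}\omega^{-qk}$ and $\tilde Y_k=\sum_{\ell<n}\tilde H_k^{(\ell)}X_{k-\ell}+Z_k$, with the input index taken modulo $n$.

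For fixed $\ell$, the Toeplitz covariance matrix $\Sigma$ of $H^{(\ell)}$ and the circulant one $\tilde\Sigma$ of $\tilde H^{(\ell)}$ differ by $o(n)$ in trace norm. Indeed, both depend linearly on $f_\ell$, with trace norm at most $n\alpha_\ell\|f_\ell\|_1$, so it suffices to check this for trigonometric polynomials. For these, $\tilde\Sigma$ is within $O(1/n)$ in operator norm of a circulant matrix that differs from $\Sigma$ in $O(1)$ entries.

The Powers--St{\o}rmer inequality $\|\Sigma^{1/2}-\tilde\Sigma^{1/2}\|_{\mathrm F}^2\le\|\Sigma-\tilde\Sigma\|_1$ \cite{PS70} now provides a coupling with $\E\|H^{(\ell)}-\tilde H^{(\ell)}\|^2=o(n)$. Coupling the paths independently, we get by dominated convergence
\begin{equation*}
\E\|Y_1^n-\tilde Y_1^n\|^2\le P\sum_{\ell<n}\big(\E\|H^{(\ell)}-\tilde H^{(\ell)}\|^2+\ell\alpha_\ell\big)=o(n).
\end{equation*}
For any pair $(V,V')$ of random vectors independent of $Z=Z_1^n$,
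\begin{equation*}
h(V+Z)\le h(V'+Z)+n\log\big(2+\tfrac4n\E\|V-V'\|^2\big).
\end{equation*}
To see this, split $Z$ into independent halves $Z'$ and $Z''$, bound $I(V;V+Z)$ by $I(V';V'+Z')+I(V-V';V-V'+Z'')$, and bound the last term by the capacity of the Gaussian channel. Applying this inequality once unconditionally and once given the input, we obtain
\begin{equation}
I(X_1^n;Y_1^n)\ge I(U;\tilde Y_1^n)-2n\log2-o(n). \label{eq:cyclic}
\end{equation}

\emph{Step 2: Equalization.}
Take the unitary discrete Fourier transform of $\tilde Y_1^n$. For $0\le p<M$, multiply the $p$-th coefficient by $(e^{d+sp/n}/P)^{1/2}\le1$ and add independent noise to restore unit noise variance. Since $\xi_{\ell,q}=0$ for $q\ge(1-\delta)n$, no index wraps around. The result is $W=GU+\tilde Z$, where $\tilde Z$ is white and $G$ is the upper triangular $M\times M$ matrix with
\begin{equation*}
G_{p,p+q}=e^{(d-sq/n)/2}\sum_\ell\xi_{\ell,q}\,\omega^{-(p+q)\ell}.
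\end{equation*}
We use the standard bound (see, e.g., \cite[Eq.~(10)]{KL10b})
\begin{equation}
I(U;\tilde Y_1^n)\ge I(U;W)\ge I(U;W|\xi)-I(\xi;W|U). \label{eq:split}
\end{equation}

\emph{Step 3: The second term.}
By Hadamard's and Jensen's inequalities,
\begin{equation*}
I(\xi;W|U)\le\sum_{\ell,q}\log\big(1+n\alpha_\ell F_\ell(B_q)e^{d-sq/n}\big).
\end{equation*}
Apply $\log(1+yz)\le\log^+y+z\min\{y,1\}$ with $y=s\alpha_\ell e^{d-sq/n}$ and $z=nF_\ell(B_q)/s$. Once $d$ is so large that $\log s\le d$, this gives
\begin{equation}
\varlimsup_{n\to\infty}\frac1nI(\xi;W|U)\le\frac1s\sum_\ell\Big(\tfrac12\big(\log^+(s\alpha_\ell e^d)\big)^2+\min\{s\alpha_\ell e^d,1\}\Big)\le\frac{c_6d^3}s, \label{eq:penalty}
\end{equation}
where $c_6$ depends only on $\{\alpha_\ell\}$.

\emph{Step 4: The first term.}
Let $\tau=d/(2s)$ and $q_0=\lfloor\tau n\rfloor$. Write $G=G_1+G_2$, where $G_1$ collects the terms with $\ell=\ell_1$ and $q\le q_0$. The function
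\begin{equation*}
z\mapsto\log\det\big(I+(G_1+zG_2)(G_1+zG_2)^\dagger\big)
\end{equation*}
is subharmonic, being the logarithm of a sum of squared moduli of polynomials. Since $G_2$ is circularly symmetric and independent of $G_1$,
\begin{equation*}
I(U;W|\xi)=\E\log\det(I+GG^\dagger)\ge\E\log\det(I+G_1G_1^\dagger).
\end{equation*}
The last determinant is at least the Gram determinant of the first $M-q_0$ rows of $G_1$. This is a Toeplitz determinant with symbol $|\varphi|^2$, where
\begin{equation*}
\varphi(\theta)=\sum_{q\le q_0}e^{(d-sq/n)/2}\xi_{\ell_1,q}e^{2\pi\ii q\theta}.
\end{equation*}
Each of its pivots is a finite-order prediction error, and thus at least $\exp\int\log|\varphi|^2$ \cite{GS58}. For each $\theta$, $\varphi(\theta)$ is Gaussian of variance at least $e^{d/2}\alpha_{\ell_1}\int_{-\tau}^0f_{\ell_1}$. Hence, for large $d$,
\begin{equation}
\varliminf_{n\to\infty}\frac1nI(U;W|\xi)\ge(\delta-\tau)\Big(\frac d2+\log\Big(\alpha_{\ell_1}\int_{-\tau}^0f_{\ell_1}\Big)-1\Big)\ge\frac{\delta d}2-o(d). \label{eq:coherent}
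\end{equation}
The last step follows from Jensen's inequality, $\log\int_{-\tau}^0f_{\ell_1}\ge\log\tau+\frac1\tau\int_{-\tau}^0\log f_{\ell_1}$, because $1/\tau=2\beta d$ and the last integral tends to zero.

With $\beta=4c_6/\delta$, \eqref{eq:cyclic}--\eqref{eq:coherent} give $C(\SNR)\ge\delta d/4-o(d)$ at $\log\SNR=d+\delta\beta d^2$.
\end{IEEEproof}

\emph{Note:} The constant $1/4$ in \eqref{eq:gaps} cannot be replaced by a number larger than $1/2$. Take Gaussian gains with $\alpha_\ell=\rho^\ell$. Let the odd paths be memoryless, and let the even paths have a flat spectrum on $[-B,0]$, where $B<1/2$. The odd gaps are empty, so $r_\ell(\delta)=2$. Yet transmitting and receiving at even times only yields a channel with flat spectra on $[-2B,0]$, to which Theorem~\ref{thm:aligned} applies.

\section{Periodic and Random Doppler Shifts}
\label{sec:shifts}
We finally combine the two theorems for paths whose spectra differ only by Doppler shifts. Random shifts are drawn once and then form part of the channel law, which both terminals know.

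\begin{corollary}
Let the path gains be Gaussian with $\alpha_\ell=\rho^\ell$, $0<\rho<1$, and $f_\ell(\lambda)=f(\lambda-\theta_\ell)$. Here $f$ is a probability density that vanishes on $[-\gamma/2,\gamma/2]$, $0<\gamma<1/4$, and $\log f$ is integrable off this arc. Let $J_\ell=\theta_\ell+[-\gamma/2,\gamma/2]$.

(a) Let $\{\theta_\ell\}$ be periodic. Then capacity is bounded if no line meets every gap, and unbounded if some line meets the interior of every gap.

(b) Let $\{\theta_\ell\}$ be IID. Then capacity is almost surely bounded if the law of $\theta_0$ is not concentrated on a closed arc of length $\gamma$. It is unbounded if $\theta_0$ takes finitely many values, all in an open arc of length $\gamma$.
\end{corollary}
\begin{IEEEproof}
(a) Let $p$ be the period. The pairs $(a,\nu)\in\T^2$ whose lines pass within $1/r$ of $J_0,\ldots,J_r$ form compact sets that decrease with $r$. If no line meets every gap, then one of these sets is empty. By periodicity, $r_\ell(1/r)\le r+p$ for all $\ell$, and Theorem~\ref{thm:main}(i) applies.

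Suppose next that a line meets the interior of every gap. Then all points $a+\nu pi$, $i\ge0$, lie in an arc shorter than $1/4$, which forces $\nu p=0$ in $\T$. The arcs $J_\ell-\nu\ell$ thus take finitely many values, and all contain $a$ in their interior. Their intersection is an arc of positive length whose left endpoint is the left endpoint of one of them. Theorem~\ref{thm:aligned} applies to the line of slope $\nu$ through that endpoint.

(b) The second claim follows in the same way, with $\nu=0$. Under the first hypothesis, no point of $\T$ lies in $J_0$ almost surely. By compactness there are then $\delta,\epsilon>0$ such that every point is at distance more than $2\delta$ from $J_0$ with probability at least $\epsilon$. On $\{0,\ldots,r\}$, every line is within $\delta$ of one of $O(r)$ fixed lines. Hence $\Pr[r_0(\delta)>r]=O\big(r(1-\epsilon)^r\big)$, and $\E\,r_0(\delta)^4<\infty$. The sequence $\{r_\ell(\delta)\}$ is stationary, so by the ergodic theorem the condition in \eqref{eq:partii} holds almost surely.
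\end{IEEEproof}

Part (a) leaves undecided only the case where some line meets all the gaps but none meets all their interiors. We also do not know whether Theorem~\ref{thm:main} holds for gap lengths between $1/4$ and $1/2$, or whether capacity can be bounded for geometric variances when all paths share one non-regular spectrum.

\end{document}
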